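\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A necessary and sufficient condition for the robust convergence of proximal-gradient systems with linear hidden variables in nonconvex optimization}
\author{Claude}
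\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We study dynamical systems and algorithms for minimizing a sum of weakly convex functions. They couple one proximal or gradient evaluation of each summand to finitely many hidden variables, through linear equations with constant scalar coefficients. Given an explicit and consistent descent system of this kind, and curvature bounds which allow the sum to be nonconvex, we define a number $\lambda$ by a frequency inequality. Suppose that at most one summand is nonsmooth. If $\lambda>0$ and the objective has the Kurdyka-\L{}ojasiewicz property, then every bounded trajectory has finite length and converges to a critical point. Conversely, $\lambda>0$ is necessary for the robust convergence of bounded trajectories on semi-algebraic problems in all dimensions. Robust means that convergence survives a small widening of the curvature bounds and, in continuous time, a small negative friction. If $\lambda<0$, the unperturbed system has a periodic orbit on a coercive semi-algebraic problem. We deduce that every such system which solves convex problems with two nonsmooth summands has periodic orbits as soon as any nonconvexity is allowed. We also show that $4/L$ is the sharp limit for the effective step size of such gradient algorithms on nonconvex functions with $L$-Lipschitz gradient.

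\section{Introduction}

Alvarez, Attouch, Bolte and Redont observed in \cite{aabr} that the second order equation with Hessian driven damping can be written as a first order system, in which an auxiliary variable hides both the acceleration and the Hessian. Bo\c{t} and Csetnek \cite{bc} carried this device over to the minimization of $f+\Phi$, where $f$ is proper, convex and lower semicontinuous and $\Phi$ is a nonconvex function with $L$-Lipschitz gradient. Their system is
\begin{equation}\label{source}
\left\{\begin{array}{l}
\dot x+x=\prox_{\gamma f}\big[x-\gamma\nabla\Phi(x)-ax-by\big],\\
\dot y+ax+by=0.
\end{array}\right.
\end{equation}
They proved that its bounded trajectories converge to critical points under two hypotheses. A regularization of $f+\Phi$ must have the Kurdyka-\L{}ojasiewicz (KL) property, and $a,b,\gamma,L>0$ must satisfy two inequalities, which force for instance $a<2$ and $\gamma L<1$.

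The same scheme of proof underlies many results on nonconvex dynamics \cite{bcl,mfo} and algorithms \cite{abs,bst,lp,ipiano}. One guesses a regularization of the objective, finds the parameters for which it decreases along trajectories, and applies the KL inequality. This leaves two questions open. Do the restrictions on the parameters come from the system or from the guess? And must a convergent system have such a regularization at all? Tight ranges are known for particular methods, such as Douglas-Rachford splitting \cite{tp}.

We address both questions for the systems that are built like \eqref{source}. The objective is $F=f_1+\dots+f_m$, where $f_j$ has curvature between $\mu_j\in\R$ and $L_j\le+\infty$, and the system is
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot w=Aw+Bu,\qquad z=Cw+Du,\\
u_j\in\partial f_j(z_j),\qquad j=1,\dots,m.
\end{array}\right.
\end{equation}
The state $w$ is a tuple of vectors of $\R^n$, and the real matrices $A,B,C,D$ do not depend on $n$. Reading $\dot w(t)$ as $w(t+1)-w(t)$, we also cover algorithms with constant parameters, among them the heavy ball, inertial forward-backward, Douglas-Rachford and Davis-Yin \cite{dy} methods. Our standing assumptions (A1)--(A3) say that the system is explicit, that its equilibria encode the critical points, and that it descends along a linear objective lying strictly within the curvature bounds. Under these assumptions we define a number $\lambda$, depending only on the matrices and the curvature bounds, and prove the following.
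\begin{itemize}
\item If $\lambda>0$, a regularization with sufficient decrease exists. If, moreover, at most one summand is nonsmooth and $F$ is a KL function, then bounded trajectories converge, with rates given by the \L{}ojasiewicz exponent (Theorem \ref{conv}).
\item If $\lambda<0$, the system has a periodic orbit on a coercive semi-algebraic problem in some dimension (Theorem \ref{cycle}).
\item If at most one summand is nonsmooth, then $\lambda>0$ is \emph{equivalent} to the robust convergence of bounded trajectories on all semi-algebraic problems (Theorem \ref{main}). Robustness refers to slightly wider curvature bounds and, in continuous time only, to a small negative friction.
\end{itemize}
In this sense the scheme described above is complete. We give three applications. The first extends \eqref{source} to any finite number of hidden variables and removes the parameter restrictions of \cite{bc}. The second shows that no system \eqref{sys} which solves convex problems with two nonsmooth summands tolerates any nonconvexity. The third identifies $4/L$ as the limit for the effective step size of gradient algorithms of the form \eqref{sys}.

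Our criterion belongs to the theory of absolute stability. Its multipliers are of the type introduced by Popov and by Zames and Falb \cite{zf}; see \cite{ylg} for sufficient conditions for systems with many equilibria. Such multipliers were applied to convex optimization in \cite{lrp,hj}, and the format \eqref{sys} is used for convex problems in \cite{ubtg}. The closest converse results that we know of are those of Kharitenko and Scherer \cite{ks} and of Goujaud, Taylor and Dieuleveut \cite{gtd}. The former show that the Zames-Falb test for the stability of a discrete time loop with one slope-restricted nonlinearity is exact when all dimensions are allowed. The latter construct cycles of the heavy ball method on strongly convex functions. We take from these works the idea of building counterexamples from direct sums of rotations by means of duality and interpolation.

In our setting there are several summands, the equilibria may be unstable and nonisolated, and time may be continuous. The main new observation is that nonconvexity helps. It provides a uniform straight motion which satisfies all interpolation inequalities strictly. Once bent into a large circle, this motion absorbs approximation errors and transfers work between the summands. It thereby closes any stationary motion that gains energy into a periodic orbit.

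\section{Preliminaries}

We identify $\Cx$ with $\R^2$, so that $\langle v,v'\rangle=\re(v\ol{v'})$. Real matrices act blockwise on tuples of vectors. The letter $K$ denotes positive constants which may change from line to line.

For $-\infty<\mu<L\le+\infty$, let $\F_{\mu,L}$ be the class of functions $f=g+\frac\mu2\|\cdot\|^2$ on $\R^n$, where $g$ is proper, convex and lower semicontinuous and, if $L<+\infty$, has an $(L-\mu)$-Lipschitz gradient. The limiting subdifferential of $f$ is $\partial f(x)=\partial g(x)+\mu x$. The functions in \eqref{source} are $f\in\F_{0,+\infty}$ and $\Phi\in\F_{-L,L}$. With $\rho=1/(L-\mu)\geq0$ we put
$$S_{\mu,L}(z,u)=\frac12\langle u-\mu z,z\rangle-\frac\rho2\|u-\mu z\|^2.$$
If $L<+\infty$ and $\ell=(L-\mu)/2$, then
\begin{equation}\label{centered}
S_{\mu,L}(z,u)=\frac\ell4\|z\|^2-\frac1{4\ell}\Big\|u-\frac{L+\mu}2z\Big\|^2.
\end{equation}
The next lemma is the interpolation theorem of Taylor, Hendrickx and Glineur \cite{thg}. We include a proof because we need its last assertion.

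\begin{lemma}\label{interp}
If $f\in\F_{\mu,L}$, then any two triples $(z,u,\phi)$ and $(z',u',\phi')$, each consisting of a point, a subgradient and the value of $f$ there, satisfy
\begin{equation}\label{gap}
\phi'-\phi-\tfrac12\langle u+u',z'-z\rangle+S_{\mu,L}(z'-z,u'-u)\ge0.
\end{equation}
Conversely, let $Y$ be a nonempty compact semi-algebraic set of triples, any two of which satisfy \eqref{gap}. Then some $f\in\F_{\mu,L}$ has $f(z)=\phi$ and $u\in\partial f(z)$ for all $(z,u,\phi)\in Y$. Given $\kappa<L$, one can choose $f$ real-valued and semi-algebraic, with $f-\frac\kappa2\|\cdot\|^2$ bounded from below.
\end{lemma}

\begin{proof}
Put $v=u-\mu z$ and $\psi=\phi-\frac\mu2\|z\|^2$. Then \eqref{gap} reads $\psi'\ge\psi+\langle v,z'-z\rangle+\frac\rho2\|v'-v\|^2$, which is the standard inequality for the convex function $g$. In terms of $y=z-\rho v$ and $\chi=\psi-\frac\rho2\|v\|^2$ it reads $\chi'\ge\chi+\langle v,y'-y\rangle$.

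For the converse, choose a closed ball $\mathbb B$ containing all the points $y$ and set
$$g_0(x)=\max_Y\{\chi+\langle v,x-y\rangle\}+M\dist(x,\mathbb B)^2,\qquad M>0.$$
This function is convex and semi-algebraic, with $g_0(y)=\chi$, $v\in\partial g_0(y)$ and $g_0\ge\frac M2\|\cdot\|^2-K$. Let $g$ be its Moreau envelope with parameter $\rho$, or $g=g_0$ if $\rho=0$. Then $g(z)=\psi$, $v\in\partial g(z)$ and $g\ge\frac{M}{2(1+\rho M)}\|\cdot\|^2-K$. For large $M$, the function $f=g+\frac\mu2\|\cdot\|^2$ has the required properties.
\end{proof}

A proper lower semicontinuous function $F$ is a \emph{KL function} if the following holds at each $\ol x$ with $\partial F(\ol x)\ne\emptyset$. There are $\eta>0$ and a continuous concave function $\varphi$ on $[0,\eta)$, of class $C^1$ on $(0,\eta)$, with $\varphi(0)=0$ and $\varphi'>0$, such that
\begin{equation}\label{kl}
\varphi'(F(x)-F(\ol x))\dist(0,\partial F(x))\ge1
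\end{equation}
for all $x$ near $\ol x$ with $0<F(x)-F(\ol x)<\eta$. Proper lower semicontinuous semi-algebraic functions are KL functions. If a KL function is constant on a compact subset of $\crit F=\{x:0\in\partial F(x)\}$, then one pair $\eta,\varphi$ works on a whole neighborhood of this subset \cite[Lemma 6]{bst}.

We will also use the following theorem of Richter \cite{richter}.

\begin{lemma}\label{finite}
Let $\nu$ be a finite positive measure carried by a set $X$, and let finitely many $\nu$-integrable functions be given. Then some positive measure with finite support in $X$ gives them the same integrals as $\nu$.
\end{lemma}

Finally, we fix a common notation for the two time sets $\T=\R$ and $\T=\Z$.
\begin{itemize}
\item If $\T=\R$, we set $h=0$, $\Omega=[-\infty,+\infty]$ and $s=s(\omega)=\ii\omega$. Relations between derivatives are understood almost everywhere.
\item If $\T=\Z$, we set $h=1$, $\Omega=[-\pi,\pi]$ and $s=s(\omega)=e^{\ii\omega}-1$. We write $\dot v(t)=v(t+1)-v(t)$ and $\int_t^{t'}v=-\int_{t'}^tv=\sum_{t\le r<t'}v(r)$ for $t\le t'$.
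\end{itemize}
In both cases $(e^{\ii\omega t})^{\displaystyle\cdot}=se^{\ii\omega t}$. With $v^\circ=v+\frac h2\dot v$, the product rule is $\langle v,w\rangle^{\displaystyle\cdot}=\langle\dot v,w^\circ\rangle+\langle v^\circ,\dot w\rangle$. We put $a_0=0$, $b_0=1$ and, for $\tau\in\T\setminus\{0\}$,
$$a_\tau(\omega)=\frac{\tau\im s-\sin\omega\tau}{\tau^2|s|^2},\qquad b_\tau(\omega)=\frac{2(1-\cos\omega\tau)}{\tau^2|s|^2}.$$
These functions extend continuously to $\Omega$, with $a_\tau(0)=0$, $b_\tau(0)=1$ and, for $\tau\ne0$, $a_\tau(\pm\infty)=b_\tau(\pm\infty)=0$.

\begin{remark}\label{ab}
The following facts are read off from the formulas.
\begin{enumerate}
\item[(a)] One has $a_{-\tau}=-a_\tau$, $b_{-\tau}=b_\tau$, $0\le b_\tau\le1$ and $|a_\tau|\le K$ for all $\tau$.
\item[(b)] On a compact subset of $\Omega\setminus\{0,\pm\infty\}$, the functions $a_\tau,b_\tau$ are Lipschitz continuous uniformly in $\tau$, and tend to $0$ as $|\tau|\to+\infty$.
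\item[(c)] If $|\omega\tau|\le\pi$, then $b_\tau(\omega)\ge4/\pi^2$. As $\omega\to0$, $b_\tau(\omega)\to1$ uniformly for bounded $\tau$.
\end{enumerate}
\end{remark}

\section{Asymptotic analysis}

We consider \eqref{sys} for $t\in\T$, $t\geq0$, with $w\in(\R^n)^p$, $u,z\in(\R^n)^m$ and $f_j\in\F_{\mu_j,L_j}$. Whenever a pair $\zeta=(w,u)$ is given, $z$ stands for $Cw+Du$ and $S_j(\zeta)$ for $S_{\mu_j,L_j}(z_j,u_j)$. The \emph{modes} of frequency $\omega$ are the elements of
$$V_\omega=\{\zeta\in\Cx^{p+m}:Aw+Bu=s(\omega)w\},\qquad V_{\pm\infty}=\{\zeta\in\Cx^{p+m}:w=0\}.$$
Our first two assumptions are the following.
\begin{itemize}
\item[(A1)] $D$ is lower triangular. The numbers $\gamma_j=-D_{jj}$ satisfy $\gamma_j\ge0$ and $1+\gamma_j\mu_j>0$, and $\gamma_j>0$ if $L_j=+\infty$.
\item[(A2)] $\dim V_\omega=m$ for all $\omega$, and $\zeta\mapsto(z,u)$ maps $V_0$ bijectively onto $\{z_1=\dots=z_m,\ \sum_ju_j=0\}$.
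\end{itemize}
By (A1), the vectors $u_1,\dots,u_m$ are computed from $w$ in turn, each by a gradient or a proximal step. Hence $u$ is a Lipschitz function of $w$. Every initial state generates a unique global trajectory, and
\begin{equation}\label{growth}
\|\dot\zeta(t+r)\|\le Ke^{Kr}\|\dot w(t)\|\qquad\text{for }t,r\ge0,
\end{equation}
where $K$ depends only on the matrices and the curvature bounds.

The first part of (A2) means that $(A-sI\ \ B)$ has full row rank. It excludes combinations of the state variables which oscillate or stay constant regardless of the problem, and it makes $V_\omega$ depend continuously on $\omega\in\Omega$. The second part says that the equilibria encode the critical points.

We fix a reference index $*\in\{1,\dots,m\}$, with $L_*=+\infty$ if there is such an index. The linear forms $\sum_ju_j$ and $z_*-z_j$ vanish on $V_0$. Hence there are real row vectors $R_0,\dots,R_m$ with
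\begin{equation}\label{R}
\sum_ju_j=R_0(Aw+Bu),\qquad z_*-z_j=R_j(Aw+Bu).
\end{equation}
We define the quadratic form
$$Q(\zeta)=-\langle R_0\tilde w,z_*\rangle-\sum_j\langle u_j,R_j\tilde w\rangle,\qquad\text{where }\tilde w=w+\frac h2(Aw+Bu).$$
For $\kappa\in\R^m$ with $\sum_j\kappa_j=0$, let $\zeta^\kappa=(w^\kappa,\kappa)$ be the real mode in $V_0$ with $z_1=\dots=z_m=1$. The last assumption is this.
\begin{itemize}
\item[(A3)] There is $\kappa$ with $\mu_j<\kappa_j<L_j$ for all $j$, $\sum_j\kappa_j=0$ and $Q(\zeta^\kappa)>0$.
\end{itemize}
Note that $S_j(\zeta^\kappa)>0$ for all $j$. To interpret (A3), let $U$ be a real right inverse of $(A\ \ B)$. The uniform motion $t\zeta^\kappa+Uw^\kappa$ is a trajectory for $n=1$ and suitable quadratics with $f_j''=\kappa_j$. By \eqref{R}, their sum is affine with slope $-Q(\zeta^\kappa)$. So (A3) asks that $\sum_j\mu_j<0<\sum_jL_j$ and that one such motion runs downhill.

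We can now state the criterion. Let $\M=\{(\omega,\zeta):\omega\in\Omega,\ \zeta\in V_\omega,\ |\zeta|=1\}$, which is compact, and put
$$g_{j,\tau}(\omega,\zeta)=a_\tau(\omega)\im(u_j\ol{z_j})+b_\tau(\omega)S_j(\zeta).$$

\begin{definition}\label{lambda}
A \emph{multiplier} is a family of numbers $c_{j,\tau}\ge0$ ($1\le j\le m$, $\tau\in\T$), of which only finitely many are nonzero. If $\T=\Z$, we also require $\sum_{\tau\ne0}c_{j,\tau}/\tau=-1$ for every $j$. We set
$$\lambda=\sup_c\ \min_{(\omega,\zeta)\in\M}\Big\{Q(\zeta)-\sum_{j,\tau}c_{j,\tau}g_{j,\tau}(\omega,\zeta)\Big\},$$
where the supremum is over all multipliers.
\end{definition}

Testing with $\zeta^\kappa$ shows that $\lambda$ is finite.

\subsection{Convergence of the trajectories and rates}

Along a trajectory we consider the energy and the defects in the chain rule,
$$E=\sum_j\big(f_j(z_j)+\langle u_j,z_*-z_j\rangle\big),\qquad d_j=(f_j\circ z_j)^{\displaystyle\cdot}-\langle u_j^\circ,\dot z_j\rangle.$$
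For an arbitrary locally Lipschitz curve $\zeta$ we put $G_{j,0}[\dot\zeta]=S_j(\dot\zeta)$ and, for $\tau\ne0$,
$$\tau^2G_{j,\tau}[\dot\zeta](t)=\int_t^{t+\tau}\Big\langle u_j^\circ-\frac{u_j(t)+u_j(t+\tau)}2,\dot z_j\Big\rangle+S_j\big(\zeta(t+\tau)-\zeta(t)\big).$$
The right-hand side is unchanged when a constant is added to $\zeta$. It is a quadratic form, with a bounded kernel, in the values of $\dot\zeta$ between $t$ and $t+\tau$.

\begin{lemma}\label{identities}
Suppose that (A1) and (A2) hold.
\begin{enumerate}
\item[(a)] Along every trajectory, $|d_j|\le K\|\dot w\|^2$, and $d_j=0$ if $\T=\R$. Moreover,
$$\dot E=\sum_jd_j-Q(\dot\zeta),\qquad G_{j,0}[\dot\zeta]\ge0,\qquad \int_t^{t+\tau}d_j+\tau^2G_{j,\tau}[\dot\zeta](t)\ge0\quad(t,t+\tau\geq0).$$
\item[(b)] For $\zeta\in\Cx^{p+m}$ and finite $\omega$ one has $G_{j,\tau}[e^{\ii\omega\cdot}\zeta]=g_{j,\tau}(\omega,\zeta)$. If in addition $\omega\ne0$ and $\zeta\in V_\omega$, then
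\begin{equation}\label{work}
Q(\zeta)=-\sum_jP_j(\omega,\zeta),\qquad\text{where }P_j(\omega,\zeta)=\frac{\im s}{|s|^2}\im(u_j\ol{z_j}).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Applying \eqref{gap} in both orders gives
$$\big|\phi'-\phi-\tfrac12\langle u+u',z'-z\rangle\big|\le S_{\mu,L}(z'-z,u'-u).$$
We use this at the times $t$ and $t+1$ if $\T=\Z$, and at $t$ and $t+\tau$ with $\tau\to0$ if $\T=\R$. This gives the assertions on $d_j$ and $G_{j,0}$, and shows that $f_j\circ z_j$ is locally Lipschitz. The last inequality in (a) is \eqref{gap} at the times $t$ and $t+\tau$. For every solution of $\dot w=Aw+Bu$, the product rule and \eqref{R} give
\begin{equation}\label{lin}
\sum_j\langle u_j^\circ,\dot z_j\rangle+\sum_j\langle u_j,z_*-z_j\rangle^{\displaystyle\cdot}
=\Big\langle\sum_ju_j^\circ,\dot z_*\Big\rangle+\sum_j\langle\dot u_j,z_*^\circ-z_j^\circ\rangle=-Q(\dot\zeta).
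\end{equation}
This proves the formula for $\dot E$.

(b) For $\omega\ne0$, the curve $e^{\ii\omega t}\zeta/s$ has derivative $e^{\ii\omega t}\zeta$. Along it, $\langle u_j^\circ,\dot z_j\rangle$ equals $P_j(\omega,\zeta)$. The term $\frac12\langle u_j(t)+u_j(t+\tau),z_j(t+\tau)-z_j(t)\rangle$ equals $|s|^{-2}\sin(\omega\tau)\im(u_j\ol{z_j})$, and the value of $S_j$ on the increment is $2|s|^{-2}(1-\cos\omega\tau)S_j(\zeta)$. This gives the first formula, which extends to $\omega=0$ by continuity. If $\zeta\in V_\omega$, we may apply \eqref{lin} to this curve. The scalar products $\langle u_j,z_*-z_j\rangle$ are constant along it, so we obtain \eqref{work}.
\end{proof}

The regularization of the objective is constructed next, as an available storage in the sense of Willems \cite{willems}.

\begin{lemma}\label{decrease}
Suppose that (A1)--(A3) hold and $\lambda>0$. There are $M_1,M_2>0$, depending only on the matrices and the curvature bounds, with the following property. For every $n$ and all $f_j\in\F_{\mu_j,L_j}$ there is a function $H$ of the state such that, along every trajectory and for $0\le t\le t'$,
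$$|H(w(t))-E(t)|\le M_2\|\dot w(t)\|^2,\qquad H(w(t'))+M_1\int_t^{t'}\|\dot w\|^2\le H(w(t)).$$
\end{lemma}

\begin{proof}
Choose a multiplier and $M_1>0$ such that $\Pi:=Q-\sum c_{j,\tau}g_{j,\tau}\ge2M_1$ on $\M$. Then there is $K$ with
\begin{equation}\label{finsler}
\Pi(\omega,\zeta)\ge M_1|\zeta|^2-K|s(\omega)w-Aw-Bu|^2
\end{equation}
for all finite $\omega$ and all $\zeta\in\Cx^{p+m}$. Indeed, $\Pi$ is continuous, hence bounded, on the product of $\Omega$ and the unit sphere. If \eqref{finsler} failed for every $K$, there would be a sequence of pairs with $|\zeta|=1$, $\Pi<M_1$ and $sw-Aw-Bu\to0$. Any cluster point lies in $\M$, also when $|\omega|\to+\infty$, and this is a contradiction.

Write $\Pi[\xi]=Q(\xi)-\sum c_{j,\tau}G_{j,\tau}[\xi]$ for a curve $\xi=(\xi_w,\xi_u)$. Suppose that $\xi$ is bounded with compact support and that $\xi_w$ is Lipschitz. We apply Plancherel's theorem in each coordinate of $\R^n$. By Lemma \ref{identities}(b) and \eqref{finsler},
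\begin{equation}\label{planch}
\int_\T\Pi[\xi]\ge M_1\int_\T\|\xi\|^2-K\int_\T\|\dot\xi_w-A\xi_w-B\xi_u\|^2.
\end{equation}

Fix a trajectory and a time $T\ge0$. Let $N\ge1$ be an integer with $c_{j,\tau}=0$ for $|\tau|>N$, and put $\Delta=\|\dot w(0)\|^2+\|\dot w(T)\|^2$. By \eqref{growth}, the quantities $\|\dot\zeta\|^2$, $d_j$ and $\dot E$ are $O(\Delta)$ on
$$Z=[0,3N]\cup[T,T+4N].$$
Here and below the constants are independent of $T$, $n$ and the functions $f_j$.

Let $\chi$ vanish outside $(0,T+4N)$, equal $1$ on $[N,T+3N]$ and be affine in between. Put $\xi=\chi\dot\zeta$. Then $\dot\xi_w-A\xi_w-B\xi_u$ equals $\dot\chi(t)\dot w(t+h)$, so the last integral in \eqref{planch} is $O(\Delta)$. On $J=[2N,T+2N)$ we have $\Pi[\xi]=\Pi[\dot\zeta]$. Outside $J$, the function $\Pi[\xi]$ involves only values of $\dot\zeta$ on $Z$, and it vanishes outside $[-N,T+5N]$. Hence
$$M_1\int_0^T\|\dot w\|^2\le\int_J\Pi[\dot\zeta]+O(\Delta).$$
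Furthermore, $\int_J\big(\int_t^{t+\tau}d_j\big)dt=\tau\int_Jd_j+O(\Delta)$ for $|\tau|\le N$. We now use Lemma \ref{identities}(a), together with the normalization of the multiplier if $\T=\Z$, and find
$$\int_J\Pi[\dot\zeta]\le\int_J\Big(Q(\dot\zeta)-\sum_jd_j\Big)+O(\Delta)=E(0)-E(T)+O(\Delta).$$
Thus, for a suitable $M_2$ and all $T\ge0$,
$$E(T)+M_1\int_0^T\|\dot w\|^2-M_2\|\dot w(T)\|^2\le E(0)+M_2\|\dot w(0)\|^2.$$
Define $H(w(0))$ as the supremum of the left-hand side over $T\ge0$. This inequality and the choice $T=0$ give the first assertion. Since the system is autonomous, restricting the supremum to $T\ge t'-t$ gives the second.
\end{proof}

\begin{theorem}\label{conv}
Suppose that (A1)--(A3) hold, at most one $L_j$ is infinite and $\lambda>0$. Let $f_j\in\F_{\mu_j,L_j}$ be such that $F$ is a KL function, and let $w$ be a bounded trajectory of \eqref{sys}. Then:
\begin{enumerate}
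\item[(a)] $\int_0^{\infty}\|\dot w\|<+\infty$, $w(t)$ converges to an equilibrium $\ol w$, and all $z_j(t)$ converge to one point $\ol x\in\crit F$.
\item[(b)] Suppose that \eqref{kl} holds at $\ol x$ with $\varphi(r)=Kr^{1-\theta}$. If $\theta=\frac12$, then $\|w(t)-\ol w\|$ decays exponentially. If $\frac12<\theta<1$, then $\|w(t)-\ol w\|=O\big(t^{-\frac{1-\theta}{2\theta-1}}\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The gradients of the $f_j$ with $j\ne*$ are Lipschitz. By \eqref{R} and Lemma \ref{decrease}, the subgradient $v=u_*+\sum_{j\ne*}\nabla f_j(z_*)\in\partial F(z_*)$ and the function $H$ therefore satisfy
\begin{equation}\label{two}
\|v\|\le K\|\dot w\|,\qquad |H(w)-F(z_*)|\le K\|\dot w\|^2.
\end{equation}
Since $z_*$ and $\dot w$ are bounded, $H(w(t))$ is bounded from below. It decreases to a limit, which we may assume to be $0$. As in \cite{fs}, we work with the tail $\sigma(t)=\int_t^\infty\|\dot w\|^2$. It satisfies
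\begin{equation}\label{tail}
M_1\sigma\le H(w)\le F(z_*)+K\|\dot w\|^2.
\end{equation}
By \eqref{growth} we have $\|\dot w(t+1)\|^2\le K\sigma(t)$. So $\dot w\to0$, $v\to0$ and $F(z_*)\to0$.

Let $\ol x$ be a cluster point of $z_*$. For every $x$,
$$F(x)\ge F(z_*)+\langle v,x-z_*\rangle+\tfrac12\Big(\sum_j\mu_j\Big)\|x-z_*\|^2.$$
Passing to the limit and using lower semicontinuity, we get $F(\ol x)=0$ and $\ol x\in\crit F$. Hence \eqref{kl} holds with a single $\varphi$ near the compact set of cluster points.

If $\sigma$ vanishes at some time, the trajectory is eventually constant. Assume that $\sigma>0$, and let $t$ be large. By \eqref{tail}, either $K\|\dot w\|^2\ge M_1\sigma/2$ or $F(z_*)\ge M_1\sigma/2$. In the second case \eqref{kl} and \eqref{two} give $K\varphi'(M_1\sigma/2)\|\dot w\|\ge1$. So in both cases
\begin{equation}\label{psi}
\psi'(\sigma)\|\dot w\|\ge1,\qquad\text{where }\psi(r)=K\big(\varphi(M_1r/2)+\sqrt r\big)
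\end{equation}
and $K$ is large enough. As $\psi$ is concave and $\dot\sigma=-\|\dot w\|^2$, we obtain $\|\dot w\|\le-\psi'(\sigma)\dot\sigma\le-(\psi\circ\sigma)^{\displaystyle\cdot}$. Therefore $\int_t^\infty\|\dot w\|\le\psi(\sigma(t))$. Together with \eqref{R}, this proves (a).

In (b) we can take $\psi(r)=Kr^{1-\theta}$ in \eqref{psi}. Then $\|w-\ol w\|\le K\sigma^{1-\theta}$ and $\dot\sigma\le-\sigma^{2\theta}/K$. For $\theta=\frac12$ this gives exponential decay. For $\theta>\frac12$, the convexity of $r^{1-2\theta}$ yields $(\sigma^{1-2\theta})^{\displaystyle\cdot}\ge1/K$, so $\sigma(t)=O(t^{-1/(2\theta-1)})$.
\end{proof}

\subsection{Nonconvergent trajectories}

We now describe the objects dual to the multipliers. Let $\nu$ be a nonzero finite positive measure on the modes of finite frequency in $\M$. Let $d\in\R^m$, with $d=0$ if $\T=\R$. We call the pair $(\nu,d)$ \emph{admissible} if
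\begin{equation}\label{adm}
\int g_{j,\tau}\,d\nu+\frac{d_j}\tau\ge0\qquad\text{for all }j\text{ and all }\tau\in\T\setminus\{0\}.
\end{equation}
Its \emph{dissipation} is $\D=\int Q\,d\nu-\sum_jd_j$. All integrands are quadratic in $\zeta$, so we may use modes which are not normalized. We write $[\omega,\zeta]$ for the point mass $|\zeta|^2$ at $(\omega,\zeta/|\zeta|)$.

Adding \eqref{adm} for $\tau$ and $-\tau$ gives
\begin{equation}\label{even}
\int b_\tau S_j\,d\nu\ge0.
\end{equation}
This also holds for $\tau=0$, by dominated convergence if $\T=\R$ and because $b_1=b_0$ if $\T=\Z$.

\begin{lemma}\label{dual}
Suppose that (A1)--(A3) hold. Every admissible pair satisfies $\int|w|^2d\nu>0$ and $\D\ge\lambda\,\nu(\M)$. There is an admissible pair with $\D\le\lambda$.
\end{lemma}

\begin{proof}
We begin with an observation. Suppose that a finite positive measure on $\M$ satisfies $\int S_j\ge0$ for all $j$, and that $w=0$ almost everywhere. Then the measure is zero. Indeed, $z_1=-\gamma_1u_1$, so by (A1) $S_1$ is a negative multiple of $|u_1|^2$. Hence $u_1=0$ almost everywhere, and by induction $u=0$, which is incompatible with $|\zeta|=1$.

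In view of \eqref{even}, this proves the first inequality. The second follows by integrating the expression in Definition \ref{lambda} and using \eqref{adm} and \eqref{even}.

The probability measures on $\M$ form a weak$^*$ compact convex set, and the multipliers form a convex set. By the minimax theorem \cite{fan}, there is a probability measure $\nu$ such that the numbers $\ol g_{j,\tau}=\int g_{j,\tau}\,d\nu$ satisfy
\begin{equation}\label{minimax}
\int Q\,d\nu-\sum c_{j,\tau}\ol g_{j,\tau}\le\lambda\qquad\text{for every multiplier }c.
\end{equation}

If $\T=\R$, the multipliers form a cone. Hence $\ol g_{j,\tau}\ge0$ for all $\tau\in\R$, and $\int Q\,d\nu\le\lambda$. By the observation, $\nu$ is not carried by the infinite frequencies. There $Q$ and the $g_{j,\tau}$ with $\tau\ne0$ vanish. So the restriction of $\nu$ to the finite frequencies is the required measure.

If $\T=\Z$ and $\tau<0<\tau'$, we may add to a multiplier any positive multiple of the weights $|\tau|$ at $(j,\tau)$ and $\tau'$ at $(j,\tau')$. So \eqref{minimax} implies $|\tau|\ol g_{j,\tau}+\tau'\ol g_{j,\tau'}\ge0$. Thus $d_j=\inf_{\tau<0}|\tau|\ol g_{j,\tau}$ is finite and \eqref{adm} holds. Applying \eqref{minimax} to the multipliers with a single weight for each $j$ gives $\D\le\lambda$.
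\end{proof}

For a measure $\nu$ on modes of finite nonzero frequency, we put, whenever the integral exists,
\begin{equation}\label{Gamma}
\Gamma_j(\tau)=\int(\tau^2g_{j,\tau}-\tau P_j)\,d\nu=\int\frac{2(1-\cos\omega\tau)S_j(\zeta)-\sin(\omega\tau)\im(u_j\ol{z_j})}{|s|^2}\,d\nu.
\end{equation}
If $\int P_j\,d\nu=-d_j$, then $\Gamma_j(\tau)/\tau^2$ is the left-hand side of \eqref{adm}.

\begin{lemma}\label{rot}
Suppose that (A1)--(A3) hold. Let $\nu=\sum_{k=1}^N[\omega_k,\zeta_k]\ne0$ have finite nonzero frequencies, and assume that $\Gamma_j\ge0$ on $\T$ for all $j$. Then there are real-valued semi-algebraic $f_j\in\F_{\mu_j,L_j}$ on $\Cx^N=\R^{2N}$, with coercive sum, for which
$$\zeta(t)=\big(e^{\ii\omega_kt}\zeta_k/s(\omega_k)\big)_{k=1}^N$$
is a trajectory. Its state $w(t)$ is bounded and does not converge.
\end{lemma}

\begin{proof}
The curve solves $\dot w=Aw+Bu$. By the computation in Lemma \ref{identities}(b), the left-hand side of \eqref{gap} for the triples $(z_j(t),u_j(t),0)$ and $(z_j(t+\tau),u_j(t+\tau),0)$ equals $\Gamma_j(\tau)$. So \eqref{gap} holds on the closure $Y_j$ of the set of these triples, $t\in\T$.

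The set $Y_j$ is a linear image of a closed subgroup of the torus. Such a subgroup is defined by finitely many monomial equations, so $Y_j$ is compact and semi-algebraic. Since $\sum_jL_j>0$, Lemma \ref{interp} provides functions $f_j$ with coercive sum. Finally, $\zeta(t)$ does not converge, and it is a continuous function of $w(t)$.
\end{proof}

\begin{theorem}\label{cycle}
Suppose that (A1)--(A3) hold and $\lambda<0$.
\begin{enumerate}
\item[(a)] There are $n$ and real-valued semi-algebraic $f_j\in\F_{\mu_j,L_j}$ on $\R^n$, with coercive sum, for which \eqref{sys} has a periodic trajectory along which no $z_j$ is constant.
\item[(b)] Let $\T=\Z$, and suppose that all trajectories tend to $0$ for some quadratics $\frac{q_j}2\|\cdot\|^2\in\F_{\mu_j,L_j}$. Then the orbit in (a) can be chosen locally attracting.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{dual} there is an admissible pair $(\nu,d)$ with $\D<0$. We modify $\nu$ in three steps.

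\emph{Step 1: finite support.} We add a small multiple of $[0,\zeta^\kappa]$, keeping $\D<0$. Since $g_{j,\tau}(0,\zeta^\kappa)=S_j(\zeta^\kappa)>0$, the left-hand sides of \eqref{adm} are now at least some $3\eta>0$, uniformly in $\tau$.

The part of $\nu$ at frequency $0$ enters only through the matrix $\int_{\omega=0}\re(\zeta\zeta^*)\,d\nu$. By diagonalizing this matrix, we replace that part by finitely many real modes in $V_0$. For the remaining part we use Remark \ref{ab}(a),(b) and the continuity of $V_\omega$. They allow us to replace it by finitely many modes with frequencies in $\pi\mathbb Q\setminus\{0\}$, while the integrals of $Q$ and $g_{j,\tau}$ change arbitrarily little, uniformly in $\tau$. So we may assume that $\nu$ has this form, that $\D<0$, and that the left-hand sides of \eqref{adm} are at least $2\eta$.

\emph{Step 2: bending the straight motions.} Let $\hat\zeta,\xi\in V_0$ be real, and recall that $U$ is a right inverse of $(A\ \ B)$. For small $\omega>0$, the equation
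$$\zeta=\hat\zeta+\ii\omega\xi+s(\omega)Uw$$
has a unique solution $\zeta=(w,u)$, and it lies in $V_\omega$. We call it a \emph{bending} of $\hat\zeta$. It satisfies $\zeta=\hat\zeta+\ii\omega\zeta'+O(\omega^2)$ with the real vector $\zeta'=\xi+U\hat w$. Therefore
$$P_j(\omega,\zeta)\to u_j'\hat z_j-\hat u_jz_j'\qquad\text{as }\omega\to0.$$
By \eqref{work}, these limits add up to $-Q(\hat\zeta)$.

Take $\hat\zeta=\zeta^\kappa$, so that $\hat z_j=1$. By (A2), we can choose $\xi$ with $z$-component zero and with any $u$-component of sum zero. Hence every point of the hyperplane
$$\mathcal P=\Big\{P\in\R^m:\sum_jP_j=-Q(\zeta^\kappa)\Big\}$$
is the limit of $(P_1,\dots,P_m)$ along some bending of $\zeta^\kappa$.

Let $\nu_\omega$ be obtained from $\nu$ by bending each mode of frequency $0$, with $\xi=0$. The vector $-d-\int(P_1,\dots,P_m)\,d\nu_\omega$ has a limit as $\omega\to0$, whose components add up to $\D<0$. Since $Q(\zeta^\kappa)>0$, this limit equals $t_0(P^1+\dots+P^m)$ for some $t_0>0$ and linearly independent $P^1,\dots,P^m\in\mathcal P$. Let $\zeta^1_\omega,\dots,\zeta^m_\omega$ be bendings of $\zeta^\kappa$ which realize these vectors. For small $\omega$ we solve a nonsingular linear system and find weights $t_k(\omega)\to t_0$ such that
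$$\tilde\nu_\omega=\nu_\omega+\sum_{k=1}^mt_k(\omega)[\omega,\zeta_\omega^k]\qquad\text{satisfies}\qquad\int P_j\,d\tilde\nu_\omega=-d_j\quad\text{for all }j.$$

\emph{Step 3: the interpolation inequalities.} Take $\omega=2\pi/T$, where $T$ is a large integer such that all frequencies of $\nu$ are multiples of $\omega$. The functions $\Gamma_j$ of $\tilde\nu_\omega$ are $T$-periodic. As $T\to+\infty$ we have, uniformly in $\tau\ne0$,
$$\Gamma_j(\tau)/\tau^2=r_j(\tau)+b_\tau(\omega)\ol S_j+o(1).$$
Here $r_j(\tau)$ is $d_j/\tau$ plus the integral of $g_{j,\tau}$ over the nonzero frequencies of $\nu$. The number $\ol S_j$ is $mt_0S_j(\zeta^\kappa)$ plus the integral of $S_j$ over the frequency $0$ of $\nu$.

By Step 1, $r_j(\tau)+\ol S_j\ge2\eta$. Since $r_j(\tau)\to0$ as $|\tau|\to+\infty$, we also have $\ol S_j\ge2\eta$. Choose $\tau_0$ with $|r_j(\tau)|\le\eta/2$ for $|\tau|\ge\tau_0$. By Remark \ref{ab}(c),
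$$\frac{\Gamma_j(\tau)}{\tau^2}\ge
\begin{cases}2\eta+o(1)&\text{if }0<|\tau|\le\tau_0,\\ \big(\frac8{\pi^2}-\frac12\big)\eta+o(1)&\text{if }\tau_0\le|\tau|\le T/2.\end{cases}$$
For large $T$ it follows that $\Gamma_j(\tau)>0$ for all $\tau\in\T\setminus T\Z$, and Lemma \ref{rot} gives a $T$-periodic trajectory. For these $\tau$ we have $2S_j(\zeta(\tau)-\zeta(0))=\Gamma_j(\tau)+\Gamma_j(-\tau)>0$, which forces $z_j(\tau)\ne z_j(0)$. This proves (a).

For (b), note that the orbit is finite and that \eqref{gap} is strict between distinct points of it. We enlarge $Y_j$ to the set of all triples
$$\Big(z_j(t)+x,\ u_j(t)+q_jx,\ \langle u_j(t),x\rangle+\frac{q_j}2\|x\|^2\Big),\qquad 0\le t<T,\quad\|x\|\le r.$$
Two triples with the same $t$ come from a quadratic in $\F_{\mu_j,L_j}$, so they satisfy \eqref{gap}. The other pairs satisfy it for small $r>0$, by continuity. We interpolate the enlarged sets by Lemma \ref{interp}. Then the sum of the periodic trajectory and any small trajectory for the quadratics $\frac{q_j}2\|\cdot\|^2$ is again a trajectory. This proves (b).
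\end{proof}

To treat the remaining case $\lambda=0$ we allow small perturbations. For $\T=\R$ and a diagonal $m\times m$ matrix $\epsilon$ with small entries $\epsilon_j\ge0$, we consider
\begin{equation}\label{pert}
\dot w=Aw+B(u-\epsilon\dot y),\qquad z=Cw+D(u-\epsilon\dot y),\qquad\dot y=z-y,\qquad u_j\in\partial f_j(z_j).
\end{equation}
Thus each summand receives a hidden variable like the one in \eqref{source}, which acts as a small negative friction. For $\T=\Z$ no such perturbation is needed, and \eqref{pert} simply stands for \eqref{sys}.

\begin{theorem}\label{main}
Suppose that (A1)--(A3) hold and at most one $L_j$ is infinite. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\lambda>0$.
\item[(b)] For all sufficiently small $\delta>0$, all $\epsilon_j\in[0,\delta]$, every $n$ and all $f_j\in\F_{\mu_j-\delta,L_j+\delta}$ whose sum is a KL function, every bounded trajectory of \eqref{pert} has finite length.
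\item[(c)] For all sufficiently small $\delta>0$, all $\epsilon_j\in[0,\delta]$, every $n$ and all semi-algebraic $f_j\in\F_{\mu_j-\delta,L_j+\delta}$ with coercive sum, every bounded trajectory of \eqref{pert} converges.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\T=\R$, the system \eqref{pert} has the form \eqref{sys}, with state $(w,y)$ and with $(I+D\epsilon)^{-1}D$ in place of $D$. Its modes of finite frequency are obtained from those of \eqref{sys} by keeping $w$ and $z$, putting $y=z/(1+s)$, and replacing $u$ by $u+\frac s{1+s}\epsilon z$. By \eqref{work}, this substitution changes
\begin{equation}\label{change}
\im(u_j\ol{z_j})\quad\text{by}\quad\frac{\epsilon_j\omega|z_j|^2}{1+\omega^2},\qquad\text{and}\qquad Q\quad\text{by}\quad-\sum_j\frac{\epsilon_j|z_j|^2}{1+\omega^2}.
\end{equation}
For both time sets, (A1)--(A3) therefore remain valid for \eqref{pert} and the widened bounds when $\delta$ is small. Moreover, for a fixed multiplier the expression in Definition \ref{lambda} changes by $O(\delta)|\zeta|^2$ on the modes of finite frequency, which are dense in $\M$. So the property $\lambda>0$ persists, and (a) implies (b) by Theorem \ref{conv}. Clearly (b) implies (c).

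Now assume that $\lambda\le0$, and fix a small $\delta>0$. Let $(\nu,d)$ be admissible with $\D\le0$, and let $S_j^\delta,g_{j,\tau}^\delta$ refer to the widened bounds. If $L_j=+\infty$, then $S_j^\delta-S_j=\frac\delta2|z_j|^2$. Otherwise $S_j^\delta-S_j$ is positive definite in $(z_j,u_j)$, by \eqref{centered}. In either case $S_j^\delta-S_j\ge2\eta|z_j|^2$ for some $\eta>0$. We consider the continuous even functions
$$v_j(\tau)=\int b_\tau(\omega)|z_j|^2\,d\nu\ge0,\qquad\tau\in\T.$$

\emph{Case I: some $v_j$ has no zero.} Fix this $j$ and let $t>0$ be small. If $\T=\Z$, we increase $d_j$ by $t$.

If $\T=\R$, we take $\epsilon_j=t$ and the other entries of $\epsilon$ zero, and transport $\nu$ to the modes of \eqref{pert}. This changes $S_j^\delta$ by $O(t)(|z_j|^2+|u_j|^2)$, and by $O(t)|z_j|^2$ if $L_j=+\infty$. So the new value is still at least $S_j+\eta|z_j|^2$. The change of the other term of $g_{j,\tau}$ is estimated by \eqref{change} and $|\omega a_\tau(\omega)|\le2/|\tau|$.

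For both time sets, the new dissipation is at most $-t/K$. For the index $j$ and the widened bounds, the left-hand side of \eqref{adm} is at least
$$\eta v_j(\tau)-\frac{Kt}{1+|\tau|}.$$
The inequalities for the other indices remain valid.

We now add $\vartheta t[0,\zeta^\kappa]$, where $\vartheta>0$ is independent of $t$ and so small that the dissipation stays negative. The gain $\vartheta tS_j(\zeta^\kappa)$ exceeds the loss $Kt/(1+|\tau|)$ outside a compact set of values of $\tau$ which does not depend on $t$. On this set $v_j$ has a positive minimum. So for small $t$ the new pair is admissible. By Lemma \ref{dual}, the perturbed system with the widened bounds has $\lambda<0$, and Theorem \ref{cycle} shows that (c) fails.

\emph{Case II: every $v_j$ has a zero.} Let $T_j$ be its least nonnegative zero. Call a mode \emph{$j$-silent} if $z_j=0$ and, in case $L_j<+\infty$, also $u_j=0$. On such a mode $g_{j,\tau}$, $g_{j,\tau}^\delta$ and $\im(u_j\ol{z_j})$ vanish.

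Let $X\subseteq\M$ consist of the modes of finite frequency which, for each $j$, are $j$-silent or satisfy $b_{T_j}(\omega)=0$. The latter condition means that $T_j>0$ and that $\omega$ is a nonzero multiple of $2\pi/T_j$. The measure $\nu$ is carried by $X$. Indeed, $v_j(T_j)=0$ gives $z_j=0$ almost everywhere on $\{b_{T_j}\ne0\}$, and if $L_j<+\infty$, then \eqref{even} gives $u_j=0$ there as well.

The set $X$ contains no mode of frequency $0$. Such a mode would be silent for all $j$, hence zero by (A2), because at most one $L_j$ is infinite. The functions $P_j$ are bounded on $X$. For every finite measure on $X$, and for either choice of bounds, formula \eqref{Gamma} shows that $\Gamma_j$ is $T_j$-periodic if $T_j>0$ and vanishes if $T_j=0$. Since \eqref{adm} reads $\Gamma_j(\tau)+\tau(d_j+\int P_j\,d\nu)\ge0$, we conclude that $\int P_j\,d\nu=-d_j$.

Fix $R>0$. Only finitely many frequencies in $[-R,R]$ carry modes of $X$ which are not silent for all $j$. We apply Lemma \ref{finite} to the functions $1,P_1,\dots,P_m$, to the indicator of $\{|\omega|>R\}$, and to the entries of $\zeta\zeta^*$ restricted to each of these frequencies. This gives a nonzero, finitely supported measure $\nu'$ on $X$ such that, for all $j$ and $\tau$,
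$$\int P_j\,d\nu'=-d_j,\qquad\Big|\int g_{j,\tau}^\delta\,d(\nu'-\nu)\Big|\le K\nu\{|\omega|>R\}.$$
The functions $\Gamma_j$ for $\nu'$ and the widened bounds thus satisfy
$$\Gamma_j(\tau)/\tau^2\ge2\eta v_j(\tau)-K\nu\{|\omega|>R\}.$$
For large $R$ the right-hand side is positive on $0<|\tau|\le T_j/2$. Hence $\Gamma_j\ge0$ on $\T$, and Lemma \ref{rot} gives a bounded nonconvergent trajectory of \eqref{sys}. If $\T=\R$, solving $\dot y=z-y$ extends it to a bounded trajectory of \eqref{pert} with $\epsilon=0$. So (c) fails again.
\end{proof}

\begin{remark}
The dimension of our counterexamples depends on the system, and we make no claim of necessity in a prescribed dimension. When $\lambda=0$, Theorem \ref{main} excludes robust convergence. It does not decide whether the unperturbed system converges for the exact curvature bounds.
\end{remark}

\subsection{Applications}

We first return to \eqref{source} and allow $r$ hidden variables. For $\mathbf a,\mathbf c\in\R^r$, $\gamma>0$ and a real $r\times r$ matrix $\mathbf b$ with no eigenvalue on the imaginary axis, consider
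\begin{equation}\label{filter}
\left\{\begin{array}{l}
\dot x+x=\prox_{\gamma f}\big[x-\gamma\nabla\Phi(x)-\mathbf c^\top(\mathbf ax+\mathbf by)\big],\\
\dot y+\mathbf ax+\mathbf by=0
\end{array}\right.
\end{equation}
in continuous time, with $f\in\F_{0,+\infty}$ and $\Phi\in\F_{-L,L}$. Put $k(s)=\mathbf c^\top(sI+\mathbf b)^{-1}\mathbf a$. For $\mathbf c=0$ the objective itself is known to decrease along trajectories \cite{gdb}.

\begin{corollary}
Suppose that $k(0)>-1$.
\begin{enumerate}
\item[(a)] If $\re k(\ii\omega)>-1$ for all real $\omega$, then the conclusions of Theorem \ref{conv} hold for the bounded trajectories of \eqref{filter}, for all $\gamma,L>0$, whenever $f+\Phi$ is a KL function.
\item[(b)] If $\re k(\ii\omega_0)<-1$ for some real $\omega_0$, then for every $\gamma>0$ and all large $L$ the system has a nonconstant periodic trajectory on a coercive semi-algebraic problem.
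\end{enumerate}
In particular, (a) applies to \eqref{source} whenever $b>0$ and $a>-b$.
\end{corollary}

\begin{proof}
Take $f_1=\Phi$, $f_2=f$ and $w=(x,y)$. The modes of finite frequency are parametrized by $(x,u_2)$ through
$$z_1=x,\qquad z_2=(1+s)x,\qquad y=-(sI+\mathbf b)^{-1}\mathbf ax,\qquad\gamma(u_1+u_2)=-s(1+k(s))x.$$
So (A1) and (A2) hold. By \eqref{work} and continuity,
$$Q=\gamma^{-1}\big(1+\re k(\ii\omega)\big)|x|^2+\re(u_2\ol x),$$
which also gives (A3).

(a) Using $\int_0^\infty e^{-t}e^{\ii\omega t}dt=1/(1-\ii\omega)$, we compute
$$\int_0^\infty t^2e^{-t}g_{2,-t}\,dt=\frac{\re(u_2\ol{z_2})-\omega\im(u_2\ol{z_2})}{1+\omega^2}=\re(u_2\ol x).$$
Hence every admissible measure satisfies $\int\re(u_2\ol x)\,d\nu\ge0$. It also satisfies $\int|x|^2d\nu>0$, because $x=0$ implies $w=0$. Its dissipation is therefore positive, and Lemma \ref{dual} gives $\lambda>0$.

(b) Let $\nu$ consist of the modes with $(x,u_2)=(1,0)$ at the frequencies $\omega_0$ and $0$, with weights $1$ and $t$. Choose $t>0$ so small that $\int Q\,d\nu<0$. We have $\int g_{2,\tau}\,d\nu=0$. By \eqref{centered}, $\int g_{1,\tau}\,d\nu\ge tL/4-K-K/L$, with $K$ independent of $L$ and $\tau$. So $\nu$ is admissible for large $L$, and then $\lambda<0$.
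\end{proof}

The analyses of nonconvex Douglas-Rachford splitting in \cite{lp,tp} assume that one of the two functions is smooth. The next result shows that no choice of linear hidden variables or of constant parameters can remove such an assumption.

\begin{corollary}\label{twoprox}
Suppose that (A1) and (A2) hold, that $\mu_j\le0<L_j$ for all $j$, and that $L_k=L_l=+\infty$ for two indices $k\ne l$. Assume that all trajectories converge for the following convex problems on $\R$: the function $f_k=f_l$ is either $\frac q2x^2$ with $q\ge0$ or the indicator function of $\{0\}$, and the other summands vanish.

If at least one $\mu_j$ is negative, then \eqref{sys} has a nonconstant periodic trajectory for some real-valued semi-algebraic $f_j\in\F_{\mu_j,L_j}$ with coercive sum. If $\T=\Z$, it can be chosen locally attracting.
\end{corollary}

\begin{proof}
For $q\ge0$ we consider two families of the given problems. In the first, $u_j=qz_j$ for $j=k,l$. In the second, $z_j=qu_j$ for $j=k,l$. In both, $u_j=0$ for the other indices. By (A1), each family gives a linear system $\dot w=A_qw$, where $A_q$ is smooth in $q$ up to $q=0$.

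By (A2), $A_q$ is injective for $q>0$, and the kernel of $A_0$ is a line. The corresponding mode is $\zeta^0$ in the first family. In the second it is the mode $\xi$ with $z=0$, $u_k=1$, $u_l=-1$ and the other $u_j$ zero. Since the trajectories are bounded, $0$ is a simple eigenvalue of $A_0$. So $A_q$ has a real eigenvalue $\sigma=O(q)$, and the associated pair $\zeta_q$ differs by $O(q)$ from $\zeta^0$ or $\xi$, respectively. Convergence forces $\sigma<0$ for small $q>0$. By \eqref{R},
$$Q(\zeta_q)=\frac{1+h\sigma/2}{|\sigma|}\Big(2z_*\sum_ju_j-\sum_ju_jz_j\Big).$$
The bracket is $2q+O(q^2)$ in the first family and $-2q+O(q^2)$ in the second. Letting $q\to0$, we obtain $Q(\zeta^0)>0>Q(\xi)$.

As $\sum_j\mu_j<0$, there is $\kappa$ with $\mu_j<\kappa_j<L_j$ and $\sum_j\kappa_j=0$. By continuity, a small positive multiple of $\kappa$ satisfies (A3). All $g_{j,\tau}$ vanish at $(0,\xi)$, so $\lambda\le Q(\xi)/|\xi|^2<0$. Theorem \ref{cycle} applies, and the first family with $q>0$ provides the hypothesis of its part (b).
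\end{proof}

Corollary \ref{twoprox} covers the Douglas-Rachford and Davis-Yin methods with any constant step size allowed by (A1) and any constant relaxation parameter in $(0,2)$.

Finally, let $\T=\Z$, $m=1$ and $f_1=\Phi\in\F_{-L,L}$. We call $\gamma_{\rm eff}=1/Q(\zeta^0)$ the \emph{effective step size}. By the discussion after (A3), on an affine function the algorithm has a uniform motion with velocity $-\gamma_{\rm eff}\nabla\Phi$.

\begin{corollary}
In this setting the following statements hold.
\begin{enumerate}
\item[(a)] Every algorithm satisfying (A1)--(A3) with $\gamma_{\rm eff}>4/L$ has a nonconstant periodic trajectory on a coercive semi-algebraic function with $L$-Lipschitz gradient.
\item[(b)] Consider the heavy ball method $x_{t+1}=x_t-\gamma\nabla\Phi(x_t)+\beta(x_t-x_{t-1})$ with $\gamma>0$ and $0<\beta<1$. Then $\gamma_{\rm eff}=\gamma/(1-\beta)$. If $\sigma=\gamma_{\rm eff}L$ satisfies
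$$\sigma\le1\qquad\text{or}\qquad(1-\beta)^2(\sigma-1)^2<4\beta\sigma(4-\sigma),$$
then its bounded trajectories converge on every KL function with $L$-Lipschitz gradient. This covers any given $\sigma<4$ when $\beta$ is close to $1$, so the constant $4$ in (a) is optimal.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) We have $g_{1,\tau}(0,\zeta^0)=L/4$. So the pair $([0,\zeta^0],L/4)$ is admissible, and its dissipation is $1/\gamma_{\rm eff}-L/4<0$. Lemma \ref{dual} and Theorem \ref{cycle} apply.

(b) With the state $(x_t,x_{t-1})$, the modes are given by $z=x$ and $\gamma u=-s(1-\beta e^{-\ii\omega})x$. Put $y=1-\cos\omega\ge0$. By \eqref{work}, $Q=\frac{1-\beta}{2\gamma}(2-y)|x|^2$. Hence (A1)--(A3) hold and $\gamma_{\rm eff}$ has the stated value. We use the multiplier with the single weight $c_{1,-1}=1$. Since $g_{1,-1}=S_1$, formula \eqref{centered} gives
$$4\gamma^2L\,(Q-g_{1,-1})=\big(4\beta y^2-2(1-\beta)^2(\sigma-1)y+(1-\beta)^2\sigma(4-\sigma)\big)|x|^2.$$
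Under either hypothesis this polynomial is positive for $y\ge0$. Thus $\lambda>0$, and Theorem \ref{conv} applies.
\end{proof}

For example, with $\beta=0.9$ the bounded trajectories of the heavy ball method converge on KL functions for $\sigma\le3.99$, while periodic orbits exist for $\sigma>4$. The step size condition of \cite{ipiano} corresponds to $\sigma<2$.

\end{document}
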